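\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\dR}{{\bf R}}
\newcommand{\dC}{{\bf C}}
\newcommand{\dF}{{\bf F}}
\newcommand{\calV}{{\cal V}}
\newcommand{\calT}{{\cal T}}
\newcommand{\calI}{{\cal I}}
\newcommand{\calO}{{\cal O}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Arf}{Arf}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Curve Test Characterizes the Value Functions of Polynomial Games Exactly Up to Three Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe a test, a variant of Euclid's algorithm, that examines a function along a single polynomial curve.
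For $d\le 3$ we prove that $u:\dR^d\to\dR$ is the value function of a finite zero-sum game with polynomial payoffs
if and only if $u$ is continuous, piecewise rational, and passes the test along every curve.
Hence for $d\le 3$ it is decidable whether a piecewise rational function with algebraic coefficients is a value function.
For every $d\ge 4$ the characterization is false.
\end{abstract}

\section{Introduction}

A \emph{polynomial game} is a finite two-player zero-sum game in which every payoff is a polynomial in $d$ real parameters.
Its value in mixed strategies is a function $u:\dR^d\to\dR$, which is continuous and, by Shapley and Snow (1950), piecewise rational.
Ashkenazi-Golan, Solan, and Zseleva (2019) proved that for $d=1$ there is no other restriction, and asked what happens with more parameters.
Their question includes that of describing the value of a Bayesian game with more than two states of nature as a function of the prior.

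With two parameters a new restriction appears, which even Lipschitz functions can violate.
It is visible on a single curve, provided one keeps track of the singularity of the curve.
We show that for two and three parameters this restriction is the only new one.
For these $d$, every continuous piecewise rational function thus has a finite certificate:
either a game that generates it, or a curve that rules out all games at once.
This yields an algorithm for recognizing value functions.
We also show that three is the exact limit.
From four parameters on there are obstructions that no curve detects.

Ashkenazi-Golan, Solan, and Zseleva observed that the problem of gluing pieces in several variables is related to the Pierce--Birkhoff conjecture.
That conjecture holds in the plane (Mah\'e (1984)) and is false in general (Lai, Lim, and Ren (2026)).
We glue by resolution of singularities instead.
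As in the approach of Madden (1989) to the conjecture, we then work one ordering of the field of rational functions at a time.
The rings behind our test are due to Arf (1949), and their description by tensor products goes back to Zariski and Lipman (1971).
Criteria along curves for other classes of functions were given by Bierstone and Milman (1990) and by Koll\'ar, Kucharz, and Kurdyka (2018).

Section~\ref{sec:model} presents the test and the results, and Section~\ref{sec:proofs} contains the proofs.
Section~\ref{sec:discussion} treats Bayesian games and says what remains open.

\section{The Model and the Main Results}
\label{sec:model}

\begin{definition}
A \emph{polynomial game} with $d$ parameters is a finite matrix $M$ with entries in $\dR[z_1,\dots,z_d]$.
Its \emph{value function} is $z\mapsto\val M(z)$, the value in mixed strategies when the row player maximizes.
The set of all such functions is denoted by $\calV_d$.
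\end{definition}

\begin{definition}
A function $u:\dR^d\to\dR$ is \emph{piecewise rational} if $\dR^d$ has a finite partition into semialgebraic sets,
on each of which $u=P/Q$ for polynomials $P,Q$ such that $Q$ has no zero on that set.
\end{definition}

A \emph{curve} is a nonconstant tuple $\gamma=(\gamma_1,\dots,\gamma_d)$ of polynomials in $t$.
If $u$ is continuous and piecewise rational, then for small $t>0$ the function $u(\gamma(t))$ is rational and bounded.
We regard it as a power series $u\circ\gamma$.

\begin{definition}
Start from the list of power series $(\gamma_1,\dots,\gamma_d;\,u\circ\gamma)$ and repeat the following \emph{round}.
Remove the constant term of every entry, select among the first $d$ entries one of lowest order, and divide each of the other $d$ entries by it.
The function $u$ \emph{passes the test} along $\gamma$ if the last entry never acquires a pole.
\end{definition}

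We will see that the outcome does not depend on the selections.
Denote by $\calT_d$ the set of continuous piecewise rational functions that pass the test along every curve.

For example, let $u(x,y)=\min\{y,x^3/y\}$ for $x,y>0$, and $u=0$ elsewhere.
This function is locally Lipschitz.
Along $\gamma=(t^4,t^6+t^7)$ the first two rounds give
\[
\Bigl(t^4,\,t^2+t^3;\,\tfrac{t^2}{1+t}\Bigr),\qquad
\Bigl(\tfrac{t^2}{1+t},\,t^2+t^3;\,\tfrac{1}{(1+t)^2}\Bigr),
\]
and the third round produces a pole.

Our main results are the following.

\begin{theorem}\label{th:1}
For every $d$ we have $\calV_d\subseteq\calT_d$.
For $d\le3$ we have $\calV_d=\calT_d$.
\end{theorem}

\begin{theorem}\label{th:2}
For every $d\ge4$ we have $\calV_d\ne\calT_d$.
\end{theorem}

\begin{corollary}\label{cor:1}
Let $d\le3$. There is an algorithm that receives a piecewise rational function on $\dR^d$, described with real algebraic coefficients,
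decides whether it is in $\calV_d$, and if so outputs a game.
\end{corollary}

\begin{corollary}\label{cor:2}
Let $d\le3$. Every differentiable piecewise rational function on $\dR^d$ whose gradient is locally Lipschitz is in $\calV_d$.
\end{corollary}

\section{Proofs}
\label{sec:proofs}

We freely use the standard facts of semialgebraic geometry (Bochnak, Coste, and Roy (1998)) and of valuation theory (Engler and Prestel (2005)).
The letter $C$ denotes a positive constant, except where it is declared to be a ring.

\subsection{Operations on value functions}

\begin{proposition}\label{prop:A}
The set $\calV_d$ has the following properties.
\begin{enumerate}
\item[(A.1)] It is a vector space that is closed under $\max$ and $\min$.
\item[(A.2)] If the entries of a matrix $M$ are in $\calV_d$, then so is $\val M$.
\item[(A.3)] If $a,b,c\in\calV_d$ satisfy $c>0$ and $|a|,|b|\le Cc$ on a set $S$, then $ab/c$ agrees on $S$ with a member of $\calV_d$.
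\item[(A.4)] Let $\rho$ and finitely many $\rho_l,w_l$ be in $\calV_d$.
Suppose that on a set $S$ we have $\rho>0$, $|u|\le C\rho$, $\min_l\rho_l=0$, and $u=w_l$ wherever $\rho_l<\rho$.
Then $u$ agrees on $S$ with a member of $\calV_d$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (A.2), let $\Gamma_{ij}$ be a game with value $M_{ij}$.
Let Player~1 choose $i$, let Player~2 choose $j$, let both choose an action in each of these games, and pay according to $\Gamma_{ij}$.
Independent optimal choices guarantee $\val M$ to either player.
This covers $\max$ and $\min$.
The rest of (A.1) is obtained as in Ashkenazi-Golan, Solan, and Zseleva (2019), by playing two games at once, scaling the payoffs, and exchanging the players.

On $S$, the diagonal game with entries $Cc+a$ and $Cc-a$ has value $(C^2c^2-a^2)/(2Cc)$.
This gives $a^2/c$, and (A.3) follows by polarization.
For (A.4), on $S$ we have $u=\max_l\bigl(\min\{w_l,C\rho\}-2C\rho_l\bigr)$.
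\end{proof}

\bigskip

The proof uses only that the permitted payoffs form a vector space.
It therefore applies also to affine payoffs, and to payoffs that are germs of regular functions on a variety.

\subsection{Arf rings and the necessity of the test}

Let $O$ be a valuation ring.
A subring $B\subseteq O$ is an \emph{Arf ring} if $ab/c\in B$ whenever $a,b,c\in B$, $c\ne0$, and $a/c,b/c\in O$.
Such a ring contains the inverse of each of its elements that is a unit of $O$.
Write $\Arf(A)$ for the smallest Arf ring containing $A$.
For $0\ne g\in B$ put $B_g=\{b/g: b\in B\cap gO\}$.

\begin{proposition}\label{prop:B}
Let $B\subseteq O$ be an Arf ring, and let $A\subseteq O$ be a subring.
\begin{enumerate}
\item[(B.1)] $B_g$ is an Arf ring, $gB_g\subseteq B\subseteq B_g$, and $B_g\subseteq B_{g'}$ if $0\ne g'\in B\cap gO$.
\item[(B.2)] Let $V\subseteq B$ be the intersection of $O$ with a subfield, and let $0\ne g\in B$.
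Suppose that for $0\ne v\in V$, each of $v/g$ and $g/v$ is in $B$ if it is in $O$.
Then $V+gB$ is an Arf ring whose intersection with $gO$ is $gB$.
\item[(B.3)] Let $p$ be a row and $q$ a column over $O$. If $M$, $pM$, and $Mq$ have entries in $B$, then $pMq\in B$.
\item[(B.4)] An element $f\in O$ is in $\Arf(A)$ if and only if $f\otimes1=1\otimes f$ in $O\otimes_AO$.
\item[(B.5)] Let $O$ have fraction field $F(s)$, with $s\in O$ transcendental over $F$, and let $V=O\cap F$.
Then $f\in O$ is in $\Arf(V[s])$ if and only if
\[
D_f(s,s'):=\frac{f(s)-f(s')}{s-s'}
\]
is a finite sum $\sum_i a_i(s)b_i(s')$ with $a_i,b_i\in O$. We then say that $D_f$ \emph{splits over} $O$.
\end{enumerate}
\end{proposition}

\begin{proof}
Statement (B.1) holds because the operation $ab/c$ is homogeneous, $(a/g)(b/g)=(ab/g)/g$, and $b/g=(bg'/g)/g'$.

In (B.2) the claim about $gO$ is immediate.
Let $a,b,c\in V+gB$ with $a/c,b/c\in O$.
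If $c\in gO$, then $a,b,c$, and hence $ab/c$, lie in $gB$.
Otherwise $c=v+gc'$, where $g/v$ is a nonunit of $O$.
Then $a/v,b/v,c/v$ lie in the ring $V+(g/v)B$.
So does $v/c=1-(g/v)c'(v/c)$, since $v/c\in B$.
Hence $ab/c\in vV+gB$.

For (B.3), we may assume that $M_{11}\ne0$ divides all entries of $M$ in $O$.
It then divides $(pM)_1$ and $(Mq)_1$.
The matrix $M'_{ij}=M_{ij}-M_{i1}M_{1j}/M_{11}$ satisfies the hypotheses and has smaller rank, and
\[ pMq=(pM)_1(Mq)_1/M_{11}+pM'q. \]
The claim follows by induction on the rank.

For (B.4), the elements with $f\otimes1=1\otimes f$ form an Arf ring, since
\[ \tfrac{ab}c\otimes1=\tfrac ac\otimes b=a\otimes\tfrac bc=1\otimes\tfrac{ab}c . \]
Conversely, by the zigzag theorem of Silver, Mazet, and Isbell (see Isbell (1969)),
every such $f$ equals $pMq$, with $p,q$ over $O$ and $M,pM,Mq$ over $A$. Now apply (B.3).

For (B.5), note that $O$ is flat over $V$, so that $O\otimes_VO$ embeds in $F(s,s')$.
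Its quotient by $s-s'$ is $O\otimes_{V[s]}O$, and (B.4) applies.
\end{proof}

\bigskip

In an ordered field $K\supseteq\dR$, the elements that are bounded by a real number form a valuation ring $O$.
Each of them differs by an infinitesimal from a real number, its \emph{standard part}.
A piecewise rational function can be evaluated at points of $K^d$ by its defining formulas.

\begin{proposition}\label{prop:nec}
If $u\in\calV_d$ and $z\in O^d$, then $u(z)\in\Arf(\dR[z])$.
\end{proposition}

\begin{proof}
The game at $z$ has optimal strategies $p,q$ with entries in $K$, hence in $O$.
Restrict $M=M(z)$ to their supports, so that all entries of $pM$ and $Mq$ equal $u(z)$.
Put $M'_{ij}=M_{ij}-M_{i1}-M_{1j}+M_{11}$. Then
\[
(pM')_j=M_{11}-M_{1j},\quad (M'q)_i=M_{11}-M_{i1},\quad pM'q=M_{11}-u(z),
\]
and (B.3) applies.
\end{proof}

\begin{proposition}\label{prop:test}
The power series that pass the test along $\gamma$ form the smallest $t$-adically closed Arf subring $A(\gamma)$ of $\dR[[t]]$ that contains $\dR[\gamma]$.
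\end{proposition}

\begin{proof}
Let $e_0,e_1,\dots$ be the successive divisors, and let $\gamma'$ consist of the first $d$ entries after one round.
The series that survive $k$ rounds form the set $A_k(\gamma)=\dR+e_0A_{k-1}(\gamma')$, where $A_0=\dR[[t]]$.
By (B.2) and induction, this is a closed Arf ring containing the $\gamma_i$.
So is $\bigcap_kA_k(\gamma)$, which consists of the sums $\sum_kc_ke_0\cdots e_{k-1}$ with $c_k\in\dR$.
By (B.1), every Arf ring containing $\dR[\gamma]$ contains all products $e_0\cdots e_{k-1}$.
\end{proof}

\bigskip

These two propositions, with $K=\dR((t))$, show that $\calV_d\subseteq\calT_d$.

\subsection{Four parameters}

\begin{proof}[Proof of Theorem~\ref{th:2}]
It suffices to treat $d=4$, since one can add parameters on which the function does not depend.
Let $\Omega$ be the set of $(x,y,p,q)$ with $0<x,y<1$ and
\[
\frac12<\frac{p-x^{3/2}y}{x^3y^{3/2}}<2,\qquad \frac12<\frac{q}{x^3y^{5/2}}<2 .
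\]
It is open and semialgebraic, so by the finiteness theorem $\Omega=\{g>0\}$, where $g$ is a maximum of minima of polynomials.
Put $e=q-x^6y^5/q$.
Let $u=\max\{0,\min\{g,e\}\}$ on $\Omega$, and $u=0$ elsewhere.
This function is continuous and piecewise rational.

We first show that $u\in\calT_4$.
Along a curve, $u$ is either a polynomial in the coordinates, or it equals $e$ and the curve runs in $\Omega$ for small $t>0$.
In the latter case it suffices to show that $A=A(\gamma)$ contains $x^3y^{5/2}$, because this series has the same order as $q$.

By the binomial series, a closed Arf ring $B\supseteq\dR$ contains the square roots of its positive units.
Hence, if $B$ contains $v>0$ and an element $r>0$ of the same order as $\sqrt v$, then
\begin{equation}\label{eq:cube}
v^{3/2}=r^3(v/r^2)^{3/2}\in r^2B_{r^2}\subseteq B .
\end{equation}
Run Euclid's algorithm on the pair $(x,y)$, dividing one entry by the other, until one entry is a unit.
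The product of the two entries and of all past divisors is always $xy$.
By (B.1), the final pair therefore lies in $A_{xy}$.
Thus $x$ and $y$ are, up to units of $A_{xy}$, powers of a single element of $A_{xy}$.
It follows that one of $\sqrt y$, $\sqrt x$, $\sqrt{xy}$ belongs to $A_{xy}$.
\begin{itemize}
\item If $\sqrt y\in A_{xy}$, then $x^3y^{5/2}\in xyA_{xy}\subseteq A$.
\item If $\sqrt x\in A_{xy}$, then $p-x^{3/2}y\in A$. So $A_{x^3y}$ has an element of the same order as $\sqrt y$, and it contains $y^{3/2}$ by \eqref{eq:cube}.
\item If $\sqrt{xy}\in A_{xy}$, apply \eqref{eq:cube} with $r=p/(xy)$ to get $x^{3/2}\in A_{xy}$. Then $x^2\sqrt y\in A_{xy}$.
\end{itemize}
In each case $x^3y^{5/2}\in A$.

We next show that $u\notin\calV_4$.
Order $K=\dR(\tau,t,\ep)$ so that $\tau$ is a positive infinitesimal, and $0<t<\tau^N$ and $0<\ep<t^N$ for all $N$.
The point
\[ x=t^2,\quad y=\tau^2,\quad p=t^3\tau^2+t^6\tau^3,\quad q=t^6\tau^5+\ep \]
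lies in $\Omega$.
There $e/\ep$ has standard part $2$, while $g>t^N$ for some $N$. So $u=e$ at this point.

Consider the automorphisms $\alpha:t\mapsto-t$, $\ \beta:(\tau,\ep)\mapsto(-\tau,-\ep)$, and $\delta:\ep\mapsto2\ep$ of $K$.
They preserve $O$ and fix $x$ and $y$.
Suppose that $u\in\calV_4$. By Proposition~\ref{prop:nec} and (B.4), for every product $\sigma$ of these automorphisms,
\[ e-\sigma e=P(\sigma)(p-\sigma p)+Q(\sigma)(q-\sigma q). \]
Here $P(\sigma)$ and $Q(\sigma)$ have the form $\sum_ia_i\,\sigma(b_i)$, with $a_i,b_i\in O$ independent of $\sigma$.

Let $J=\bigcap_N\tau^NO$.
The choice $\sigma=\alpha\beta$ gives $e=P(\alpha\beta)p+Q(\alpha\beta)q$, so $P(\alpha\beta)\in J$.
Since $\alpha$ acts trivially on $O/J$, also $P(\beta)\in J$.
The choice $\sigma=\beta$ gives $e=P(\beta)t^6\tau^3+Q(\beta)q$, so $Q(\beta)\in J$.
The choice $\sigma=\delta$ shows that $Q(\delta)$ has standard part $2$.
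But the standard part of $Q(\sigma)$ does not depend on $\sigma$, a contradiction.
\end{proof}

\subsection{Gluing}

We turn to the sufficiency of the test. The first step works in every dimension.

Let $p$ be a real point of a nonsingular variety over $\dR$, let $\calO_p$ be its local ring, and let $E$ be a divisor with simple normal crossings, possibly empty.
An \emph{orthant} at $p$ is a germ of a set of real points obtained by fixing strict signs for the local equations of the components of $E$.

Let $S$ be a semialgebraic set whose closure contains $p$.
A \emph{program} for a function $u$ on $S$ near $p$ consists of \emph{gates} $y_j=a_jb_j/c_j$, $j=1,\dots,m$, and an \emph{output} $u=o$, such that $c_j>0$ and $|a_j|,|b_j|\le Cc_j$ on $S$.
Here $a_j,b_j,c_j$ are expressions in $y_1,\dots,y_{j-1}$, and $o$ is an expression in $y_1,\dots,y_m$.
An expression is a quotient of polynomials over $\calO_p$ whose denominator has a nonzero limit at $p$ along $S$.
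By induction every gate has a limit at $p$: either $c_j$ has a nonzero limit, or $a_j,b_j,c_j,y_j$ all tend to $0$.

We use Hironaka's theorem in the following form (Koll\'ar (2007), Theorem~3.69, with $m=1$).
Given $E$ and a nonzero ideal $\calI$, there is a finite sequence of blow-ups that turns $\calI$ into the unit ideal.
At each step the center is smooth, has normal crossings with $E$, and lies in the zero set of $\calI$.
The ideal $\calI$ is then pulled back and divided once by the equation of the exceptional divisor, and this divisor is added to the transform of $E$.
Centers of codimension one are allowed.

\begin{proposition}\label{prop:glue}
Let $u$ be continuous on an orthant $\Omega$ at $p$.
Suppose that $u$ has programs on finitely many semialgebraic sets $S_i\subseteq\Omega$ whose union is dense in $\Omega$.
Then near $p$ we have $u=\val M$ on $\Omega$, for a matrix $M$ over $\calO_p$.
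\end{proposition}

\begin{proof}
We use induction on the number of sets plus the total number of gates.
A set whose closure misses $p$ can be dropped.
A gate whose $c_j$ has a nonzero limit can be substituted into the later expressions.
Assume that neither simplification is available, so that all gates tend to $0$.
The outputs $o_i$ have the same limit at $p$, because $u$ is continuous and $p$ has arbitrarily small neighborhoods that meet $\Omega$ in a connected set.

Write expressions as functions of the point $z$ and the gates $y$, and put $o=o_1(z,0)$.
Let $\calI$ be generated by the functions $o_i(z,0)-o$ and by $a_j(z,0),b_j(z,0),c_j(z,0)$ for all gates of all programs.
Then $\calI$ vanishes at $p$.
If $\calI=0$, there are no gates, since a first gate has $c_1>0$, and so $u=o$.
Otherwise we use a second induction, on the least length of a Hironaka sequence for $(\calI,E)$ near $p$.

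Choose local parameters adapted to $E$ in which the first center is $z_1=\dots=z_r=0$.
Put $z'=(z_1,\dots,z_r)$ and $\rho=\|z'\|_\infty$.
Let $\xi$ belong to the compact set of limits of $z'/\rho$ as $z\to p$ in $\Omega$.
Up to renaming and signs, $\xi_1=1$.
The direction $\xi$ defines a point $p'$ of the blow-up, at which $\Omega\cap\{z_1>0\}$ is an orthant.

The function $u'=(u-o)/z_1$ is continuous on this orthant.
It has programs with gates $y'_j=y_j/z_1$, in which $a_j$ is replaced by $a_j(z,z_1y')/z_1$, and likewise for $b_j$, $c_j$, and $o_i-o$.
These are admissible expressions, because $z_1$ divides $\calI$ at $p'$.
Either the new programs can be simplified, or their ideal is $\calI/z_1$, which has a shorter sequence.
By induction $u'=\val M'$, with $M'$ over $\calO_{p'}$, at all points of $\Omega$ near $p$ in some sector $\|z'-\rho\xi\|_\infty<2\delta\rho$.

Consider the bounded functions $\phi$ on this sector for which $z_1\phi$ agrees with the value of a matrix over $\calO_p$.
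By (A.3) they form a ring.
It contains $\calO_p$ and $z_2/z_1,\dots,z_r/z_1$, and it contains $1/\phi$ whenever it contains $\phi$ and $\inf\phi>0$.
For small $\delta$ it therefore contains the entries of $M'$.
By (A.2), $u-o=\val(z_1M')$ agrees on the sector with the value $w_\xi$ of a matrix over $\calO_p$, and $|u-o|\le C\rho$ there.

Finitely many of the sectors of half the width cover all directions.
Apply (A.4) with the functions $w_\xi$ and $\rho_\xi=\max\{0,\|z'-\rho\xi\|_\infty/\delta-\rho\}$.
This proves the claim where $\rho>0$, and by continuity on all of $\Omega$.
\end{proof}

\bigskip

A \emph{generic point} is the tuple $z$ together with an ordering of $K=\dR(z_1,\dots,z_d)$ in which all $z_i$ are bounded.

\begin{proposition}\label{prop:compact}
Let $u$ be continuous and piecewise rational.
If $u(z)\in\Arf(\dR[z])$ at every generic point $z$, then on each compact set $u$ agrees with a member of $\calV_d$.
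\end{proposition}

\begin{proof}
A derivation of $u(z)$ in $\Arf(\dR[z])$ relies on finitely many inequalities.
It is thus a program for $u$ on a semialgebraic set that contains the generic point $z$.
The generic points in an open cube form a compact space, so finitely many such sets contain them all.
By the Artin--Lang theorem their union is dense in the cube.
By Proposition~\ref{prop:glue}, (A.2), and (A.3), near each point of the cube $u$ agrees with a member of $\calV_d$.
Conclude by (A.4), with $\rho=1$ and piecewise linear $\rho_l$.
\end{proof}

\subsection{Blowing up, and two parameters}
\label{sub:two}

We need the test over an arbitrary real closed field $R$, where Proposition~\ref{prop:test} holds with the same proof.
For a subfield $\kappa\subseteq R$, let $\calT_d(\kappa)$ be the analog of $\calT_d$ for functions on $R^d$ whose rational formulas have coefficients in $\kappa$.
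The curves have coefficients in $R$.

For fixed $m$, the statement that $u$ survives $m$ rounds along all curves of degree at most $m$ is a first-order sentence.
Hence a member of $\calT_d$ still passes the test over every $R\supseteq\dR$.

\begin{proposition}\label{prop:C}
Let $u\in\calT_d(\kappa)$.
\begin{enumerate}
\item[(C.1)] $u\circ\Phi\in\calT_k(\kappa)$ for every polynomial map $\Phi:R^k\to R^d$ over $\kappa$.
\item[(C.2)] $u$ is Lipschitz on bounded sets.
\item[(C.3)] The function $u^+(z)=\bigl(u(|z_1|,|z_1|z_2,\dots,|z_1|z_d)-u(0)\bigr)/|z_1|$ extends to a member of $\calT_d(\kappa)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Statement (C.1) holds since $A(\Phi\circ\gamma)\subseteq A(\gamma)$.

If (C.2) fails, then on some bounded open semialgebraic set $u$ equals a rational function $f$ with an unbounded derivative $\partial_if$.
Curve selection and truncation give a curve $\gamma_0$ in this set along which $\partial_if$ has a pole.
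Obtain $\gamma$ from $\gamma_0(t^2)$ by adding $t^k$ to coordinate $i$, where $k$ is large and odd.
By Taylor's formula, $u\circ\gamma$ has a term with an odd exponent smaller than $k$.
But (B.2) gives $A(\gamma)\subseteq R[[t^2]]+t^{k-1}R[[t]]$.

For (C.3), let $\gamma$ be a curve in $\{z_1>0\}$, and let $\bar\gamma=(\gamma_1,\gamma_1\gamma_2,\dots,\gamma_1\gamma_d)$.
If $\gamma_1(0)=0$, one round turns $(\bar\gamma;u\circ\bar\gamma)$ into $(\gamma;u^+\circ\gamma)$.
If $\gamma_1(0)\ne0$, then $A(\bar\gamma)=A(\gamma)$.
In both cases $u^+$ passes the test along $\gamma$.
By the proof of (C.2), it is Lipschitz on bounded parts of the half-space, so it extends continuously.

On $z_1=0$ the extension is a limit of one of finitely many formulas $P/Q$.
It is therefore a ratio of coefficients of $P$ and $Q$ as polynomials in $z_1$, and is piecewise rational over $\kappa$.
Finally, a curve $\gamma$ with $\gamma_1=0$ is a $t$-adic limit of curves in the half-space with the same ring $A(\gamma)$:
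replace $\gamma_1$ by $(\gamma_i-\gamma_i(0))^{2N}$ for a nonconstant $\gamma_i$.
As $A(\gamma)$ is closed, $u^+$ passes the test along $\gamma$.
\end{proof}

\bigskip

Let $u\in\calT_d$ and let $z$ be a generic point. After a translation, $z$ is infinitesimal.
Put $z^{(0)}=z$ and $u_0=u$.
Given $z^{(j)}$, permute the coordinates and change a sign so that the first coordinate $e_j$ is positive and largest in absolute value.
Obtain $z^{(j+1)}$ by dividing the other coordinates by $e_j$ and subtracting their standard parts.
Statement (C.3) provides $u_{j+1}\in\calT_d$ such that the elements $f_j=u_j(z^{(j)})$ satisfy
\[ f_j=u_j(0)+e_jf_{j+1}. \]

Let $\Lambda_j$ be the local ring of $\dR[z^{(j)}]$ at the origin. These rings are the successive quadratic transforms of $\Lambda_0$ along $O$.
Put $\pi_j=e_0\cdots e_{j-1}$, $f=f_0$, and $B=\Arf(\Lambda_0)$.
By (B.1), $\Arf(\Lambda_j)\subseteq B_{\pi_j}$.
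To prove that $f\in B$ we may therefore replace $(u,z)$ by $(u_j,z^{(j)})$. We call this a \emph{restart}.

An element of $\Lambda_j$ has \emph{normal crossings} if it is a unit times a monomial in a regular system of parameters.

\begin{proposition}\label{prop:nc}
There is a nonzero polynomial $h$ such that $f_j\in\Lambda_j$ whenever $h\pi_j$ has normal crossings in $\Lambda_j$.
\end{proposition}

\begin{proof}
Choose a set $S\ni z$, defined by strict polynomial inequalities, on which $u$ equals the rational function $f$.
Let $h$ be the product of these polynomials and the denominator of $f$.
Every factor of $h\pi_j$ is then a unit times a monomial in the parameters, and has constant sign on each of their orthants.
So $u_j$ equals the rational function $f_j$ on a whole orthant.
There $f_j$ is bounded, and its denominator is a monomial.
The numerator must therefore be divisible by the denominator.
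\end{proof}

\bigskip

For $d\le2$, embedded resolution of plane curves gives normal crossings for large $j$. Hence
\begin{equation}\label{eq:two}
u(z)\in\Arf(\dR[z])\quad\text{for $d\le2$, every $u\in\calT_d$, and every generic point $z$.}
\end{equation}

\subsection{Three parameters}

Let $u\in\calT_3$, let $z=(x,y,s)$ be an infinitesimal generic point, and let $L$ be the real closure of $K$.
Put $F=\dR(x,y)$ and $V=O\cap F$.
Let $\Lambda'_j$ and $\pi'_j$ be the objects of Section~\ref{sub:two} for the point $(x,y)$, and let $(x_j,y_j)$ be the coordinates at stage $j$, taken positive.

We recall some facts about valuations of surfaces (Abhyankar (1956)).
We have $V=\bigcup_j\Lambda'_j$, and $V$ has rank one or two.
Each nonzero $v\in V$ has normal crossings in $\Lambda'_j$ for large $j$.
In rank one, no curve passes through all the centers, so $v$ is eventually a unit times a monomial in those coordinates that define exceptional curves.
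In that case we write $\|\cdot\|$ for the real-valued absolute value of $F$ whose unit ball is $V$.

We view $f$ as a rational function of $s$ over $F$, with derivative $f'$.

\begin{proposition}\label{prop:dense}
If $V$ has rank one and is not discrete, then $f\in\Arf(V[s])$.
\end{proposition}

\begin{proof}
Extend $\|\cdot\|$ to $L$ by $\|a\|=\inf\{\|c\|:c\in F,\ |a|\le|c|\}\in[0,\infty]$, and then to $L(i)$.
The set $\{\|a\|\le1\}$ is a valuation ring, and an element of $K$ with $\|a\|<1$ is in $O$.
Let $F^h\subseteq\bar F\subseteq L$ be the henselization and the real closure of $F$, and let $\dF=\bar F(i)$.
The field $F$ is dense in $F^h$.
The Galois group of $\dF/F^h$ acts by isometries.
It is the product of the inertia group $I$, which fixes $i$, and of complex conjugation.

Fix a bounded set $S\ni z$, defined by strict polynomial inequalities, on which $u=f$ and the denominator of $f$ does not vanish.
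Call $p\in\bar F$ \emph{admissible} if $(x,y,p)\in S$.

\medskip\noindent\emph{Step 1: For admissible $p$ and $\sigma\in I$,}
\begin{equation}\label{eq:sigma}
\|f'(p)\|\le1,\qquad \|D_f(p,\sigma p)-f'(p)\|<1 .
\end{equation}

The Abhyankar--Jung theorem says that a monic polynomial over the complex algebraic power series in $x_j,y_j$,
whose discriminant is a monomial times a unit, has roots that are such series in $x_j^{1/n},y_j^{1/n}$ (see Parusi\'nski and Rond (2012)).
Hence, for large $j$ and a suitable $n$, finitely many given nonzero elements of $\dF$ are units in this series ring times monomials,
each with exponents that are all nonnegative or all nonpositive.
We apply this to the nonzero elements among $p$, the two quantities in \eqref{eq:sigma}, and the values at $p$ of the denominator of $f$ and the polynomials defining $S$.

Let $\zeta$ be a primitive $n$-th root of unity.
Then $\sigma$ multiplies $x_j^{1/n}$ by $\zeta^a$ and $y_j^{1/n}$ by $\zeta^b$, for some positive integers $a,b$.
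Substitute $x_j^{1/n}=t^a$ and $y_j^{1/n}=t^b$.
For the listed elements this preserves signs, boundedness, and vanishing at the origin.
The automorphism $\sigma$ becomes $t\mapsto\zeta t$, and $x,y$ become polynomials in $\tau=t^n$.

By (C.1), the function $u(x(\tau),y(\tau),s)$ is in $\calT_2$.
Apply \eqref{eq:two} and (B.5) to it at the generic point $(t^n,p(t)+\ep)$, ordered inside $\dR((t))((\ep))$.
The specialization of $D_f$ equals $\sum_ia_i(s)b_i(s')$, where $a_i,b_i\in\dR(\tau,s)$ take values in $\dR[[t]]$ at $s=p(t)$.
So its values at $(p(t),p(t))$ and $(p(t),p(\zeta t))$ are power series with the same constant term.
This proves \eqref{eq:sigma}.

The values of $f'$ at admissible points form a semialgebraic subset of $\bar F$ with bounded elements.
They thus have a common real bound, and by transfer $f'(s)\in O$.

\medskip

Below, a \emph{domain} is a closed disc of $\dF$ with finitely many open discs removed, all radii being in $\|\dF^\times\|$.
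We use two facts from Fresnel and van der Put (2004), Sections~2.1--2.2.
A subset of the unit disc given by finitely many inequalities $\|r(p)\|\le\rho$, with $r$ rational and $\rho\in\|\dF^\times\|$, is uniquely a finite disjoint union of domains.
A rational function $g$ without poles on a domain has a Mittag-Leffler expansion there, and its supremum norm is the largest norm of a term.
Nonzero integers have norm one, so termwise differentiation gives
\begin{equation}\label{eq:mvt}
\|g(p)-g(q)\|\le\sup\|g'\|\cdot\|p-q\|\quad\text{on the domain.}
\end{equation}
We pass between $\dF$ and $L(i)$, and between $\bar F$ and $L$, by the model completeness of algebraically closed and of real closed valued fields (Robinson (1956), Cherlin and Dickmann (1983)).

\medskip\noindent\emph{Step 2: There is $b\in\Arf(V[s])$ with $\|f'(s)-b'(s)\|<1$.}

Let $c$ be the standard part of $f'(s)$.
If $\|f'(s)-c\|<1$, take $b=cs$.
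Otherwise the residue of $f'(s)$ for $\|\cdot\|$ is transcendental over $\dC$.
The norm on $\dF(s)$ is then the Gauss norm of a disc $\Delta=\{p:\|p-\theta\|\le\|m\|\}$ contained in the unit disc.
By averaging, we may assume that $\theta$ is fixed by every Galois automorphism that preserves $\Delta$. In particular $\theta\in\bar F$.
We take for $m$ a positive root of an element of $F$, with $m\in F$ if possible.

Put $\lambda=(s-\theta)/m$.
By \eqref{eq:mvt}, $f/m$ differs by a constant from a function of $\lambda$ with Gauss norm at most one.
Let $\phi\in\dR(\lambda)$ be the reduction of that function.
Then $\phi'$ is the reduction of $f'$, and is not constant.
Since $s$ satisfies the inequalities of $S$, the points $p=\theta+mr$ are admissible for all $r$ in some real interval.

Suppose that some $\sigma\in I$ moves $\Delta$.
As $r$ varies outside a finite set, $p$ and $f(p)$ change by at most $\|m\|<\|p-\sigma p\|$.
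So the residue of $D_f(p,\sigma p)$ is constant, and by \eqref{eq:sigma} so is $\phi'$.
This contradiction shows that $\Delta$ is Galois invariant.
Thus $\theta\in F^h$, and by density we may take $\theta\in V$.

Suppose next that $m\notin F$.
Then $\sigma m=\zeta m$ for some $\sigma\in I$ and some root of unity $\zeta\ne1$, and \eqref{eq:sigma} gives
\[ (1-\zeta)\,r\,\phi'(r)=\phi(r)-\phi(\zeta r). \]
Every exponent $k$ in the Laurent expansion of $\phi$ then satisfies $k(1-\zeta)=1-\zeta^k$.
This forces $k\in\{0,1\}$, again a contradiction. Hence $m\in V$.

Take $b=m\phi(\lambda)$, and note that $\phi'(\lambda)\in O$.
If $\lambda\in O$, then $\phi$ has no pole at the standard part of $\lambda$, so $b/m\in\Arf(V[s])_m$.
Otherwise $\phi(\lambda)/\lambda$ has no pole at infinity, so $b/(s-\theta)\in\Arf(V[s])_{s-\theta}$.

\medskip\noindent\emph{Step 3: A bound on $D_g$, where $g=f-b$.}

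Let $Q$ be the denominator of $g$ in lowest terms. Since $g\in O$, we have $\|Q(s)\|>0$.
Choose $\ep$ and $\rho<1$ in $\|F^\times\|$ so that $s$ satisfies the inequalities
\[ \|p\|\le1,\qquad\|Q(p)\|\ge\ep,\qquad\|g'(p)\|\le\rho . \]
Let $X$ be the domain in this set that contains $s$, and let $Y$ be the union of its finitely many Galois conjugates.
We claim that $\rho_1:=\sup_{Y\times Y}\|D_g\|<1$.

For pairs in the same conjugate, use \eqref{eq:mvt}.
If $b$ is not $cs$, then $X$ contains all but finitely many residue classes of the invariant disc $\Delta$, so $Y=X$.
If $b=cs$, then \eqref{eq:sigma} holds for $g$ as well.
Choose an admissible $p\in X$, which exists because $s$ is such a point in $L$.
Every conjugate of $X$ is $\sigma X$ with $\sigma\in I$.
If $\sigma X\ne X$, the outer discs of the two domains are disjoint, so all distances between them equal $\|p-\sigma p\|$, which exceeds their diameter.
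By \eqref{eq:mvt} and \eqref{eq:sigma}, on $X\times\sigma X$ we get $\|D_g\|\le\max\{\rho,\|D_g(p,\sigma p)\|\}<1$.
The claim follows by symmetry.

\medskip\noindent\emph{Step 4: $D_g$ splits over $O$.}

We have $D_g\in W\otimes_FW$, where $W$ is spanned by $w_k=s^{k-1}/Q$, $k=1,\dots,N$, for some $N$.
Fix $\delta>0$ with $(1+\delta)\rho_1<1$.
Choose $p_1,\dots,p_N\in Y$ for which $\|\det(w_k(p_l))\|$ is within a factor $1+\delta$ of its supremum.
By Cramer's rule, the interpolation basis $a_1,\dots,a_N$ of $W\otimes\dF$ at these points has norm at most $1+\delta$ on $Y$.
We have $D_g=\sum_la_l(s)b_l(s')$, where $b_l=D_g(p_l,\cdot)$ has norm at most $\rho_1$ on $Y$.

The coefficients lie in a finite Galois extension $F_1\ni i$ of $F^h$, of degree $n$, say.
As the residue characteristic is zero, $F_1$ has a basis of elements $m$ and $im$,
where $m$ runs over positive roots of elements of $F$ that represent $\|F_1^\times\|/\|F^\times\|$.
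For the trace form, the element dual to a basis element $\omega$ is $1/(n\omega)$. Hence
\[ n^2D_g=\sum_{l,\omega}\Tr(a_l/\omega)(s)\cdot\Tr(\omega b_l)(s'). \]
Since $Y$ is Galois invariant, in each term the product of the two norms on $Y$ is less than one.
As $\|F^\times\|$ is dense, we can rescale so that both norms are less than one.

Now approximate the coefficients, which lie in $F^h$, by elements of $F$.
The error is an $F$-linear combination of the $w_k\otimes w_l$ with arbitrarily small coefficients, so it is a sum of products of the same kind.
Every factor obtained is in $W$ and has norm less than one at $s$, so it lies in $O$.
By (B.5), $g\in\Arf(V[s])$.
\end{proof}

\begin{proposition}\label{prop:three}
If $u\in\calT_3$, then $u(z)\in\Arf(\dR[z])$ at every generic point $z$.
\end{proposition}

\begin{proof}
Let $h$ be as in Proposition~\ref{prop:nc}.
If its strict transform becomes a unit, we are done.
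Otherwise the orders of the strict transforms, which do not increase, stabilize at some $\mu\ge1$.
After a restart there is a polynomial $H$ of order $\mu$ with $H\in\pi_j^\mu\Lambda_j$ for all $j$.

We use the usual argument of maximal contact.
If $\partial$ is a derivation of $\Lambda_0$, then by induction $\pi_j\partial$ is a derivation of $\Lambda_j$ that preserves the ideal $(\pi_j)$.
So a suitable derivative $w$ of $H$, of order $\mu-1$, vanishes to order one at the origin and lies in $\pi_j\Lambda_j$ for all $j$.
Replace $w$ by its irreducible factor through the origin, and name the coordinates so that $\partial_sw(0)\ne0$.
Since $w/\pi_{j+1}$ is infinitesimal, induction shows that $x_j,y_j,w/\pi_j$ are regular parameters of $\Lambda_j\supseteq\Lambda'_j$, and that $\pi_j/\pi'_j$ is a unit of $\Lambda_j$.

We distinguish three cases.

\medskip\noindent\emph{Case 1: $V$ has rank one and $\|\pi'_j\|\to0$.}

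Take $h$ for the restarted pair, and write $h=w^kh_1$ with $h_1$ prime to $w$.
The ideal $(h_1,w)$ contains a nonzero $v\in\dR[x,y]$.
For large $j$ we have $\pi'_j/v\in V$, so $w/v$ lies in the maximal ideal of $\Lambda_l$ for large $l$.
Then $h_1$ divides $v$ in $\Lambda_l$.
Hence $h\pi_l$ eventually has normal crossings, and $f\in B$.

\medskip\noindent\emph{Case 2: $V$ has rank one and $\inf_j\|\pi'_j\|>0$.}

Here $V$ is not discrete.
Replace $s$ by $s-\eta(x,y)$, where $\eta$ is a Taylor polynomial of high degree of the solution of $w=0$.
Then $s\in\pi'_jO$ for all $j$, so
\[ V=\textstyle\bigcup_j\Lambda'_j\subseteq\bigcup_jB_{\pi'_j}\subseteq B_s . \]

We claim that every nonzero $v\in\bigcap_j\pi'_jV$ is in $B$.
For large $j$, the element $v/\pi'_j$ is a unit times a Laurent monomial in the exceptional coordinates.
If for some large $j$ there is only one such coordinate, its exponent is nonnegative, and $v\in\pi'_j\Lambda'_j\subseteq B$.
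Otherwise, from some stage on, the pairs $(x_j,y_j)$ follow Euclid's algorithm.
Then $\Pi=\pi'_jx_jy_j$ is constant and $\|x_jy_j\|\to1$, so $v/\Pi\in V$.
Again $v\in\pi'_j\Lambda'_j$ for large $j$. This proves the claim.

For any other nonzero $v\in V$ there is $j$ with $\pi'_j/v\in V$, and then $s/v=(s/\pi'_j)(\pi'_j/v)\in B_s$.
So (B.2) applies to $V$, the ring $B_s$, and the element $s$. It yields
\[ \Arf(V[s])\cap sO\subseteq sB_s\subseteq B . \]
Let $b=u(x,y,0)$. By \eqref{eq:two}, $b\in B\cap V$.
By (C.2) and Proposition~\ref{prop:dense}, $f-b\in\Arf(V[s])\cap sO$. Thus $f\in B$.

\medskip\noindent\emph{Case 3: $V$ has rank two.}

Take a nonzero element of the prime of height one of $V$, and a nonunit outside that prime.
Once their product has normal crossings, exactly one of the two parameters lies in the prime.
The other generates $e_jO$ at all later stages.
After a restart, $\Lambda_0$ thus has regular parameters $x,w_1,w_2$ with $w_1,w_2\in x^NO$ for all $N$.

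Let $Z$ be the curve $w_1=w_2=0$ through the origin.
Choose generic linear coordinates $(x,y,s)$ with $x>0$, and redefine $F$, $V$, and $\Lambda'_j$ accordingly.
Near the origin, $Z$ projects isomorphically onto a curve in the $(x,y)$-plane.
So we may take $w_1\in\dR[x,y]$ and $w_2=s-\eta$ with $\eta\in\Lambda'_0$.
Moreover $w_2/w_1\in O$, since $dw_1(0)$ is a generic conormal vector of $Z$.

Let $R\subseteq L$ be the real closure of $\dR(x)$.
Let $\bar z=(x,\bar y,\bar s)\in R^3$ be the infinitesimal point of $Z$ over $x$.
Let $O_1=O[1/x]$, the ring of elements of $K$ that are bounded over $R$.

We first show that $D_f$ splits over $O_1$.
The function $u(x,\cdot,\cdot)$ on $R^2$ is in $\calT_2(\dR(x))$.
Run the construction of Section~\ref{sub:two} over $R$, starting at $(y-\bar y,s-\bar s)$.
Let $\kappa_j$ be generated over $\dR(x)$ by the standard parts used up to stage $j$, including $\bar y,\bar s$.
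Let $\tilde\Lambda_j$ be the local ring at stage $j$, with coefficients in $\kappa_j$.
By (C.3), the constant removed at stage $j$ lies in $\kappa_j$.

Let $\Lambda^\circ_j\subseteq K$ be the quadratic transforms along $O_1$ of the local ring of $\dR[z]$ at the curve $Z$, with exceptional parameters $e^\circ_j$ and products $\pi^\circ_j$.
Blowing up commutes with field extension, so $\tilde\Lambda_j$ is local-\'etale over $\Lambda^\circ_j$, and both have residue field $\kappa_j$. Therefore
\begin{equation}\label{eq:etale}
\tilde\Lambda_j\subseteq\Lambda^\circ_j+e^\circ_j\tilde\Lambda_{j+1},\qquad \tilde\Lambda_j\cap K=\Lambda^\circ_j .
\end{equation}
We stop at a stage $m$ at which either Proposition~\ref{prop:nc} applies over $R$, or the new coordinate has no standard part in $R$.
In the latter case $\Lambda^\circ_m=O_1$, and we let $\tilde\Lambda_m$ be the ring of elements of $L$ that are bounded over $R$.

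In both cases $f\in\sum_{j\le m}\pi^\circ_j\tilde\Lambda_j$.
By \eqref{eq:etale}, $f\in\sum_{j\le m}\pi^\circ_j\Lambda^\circ_j$.
So $f$ lies in the Arf ring generated by $\dR[z]$ inside $O_1$, and (B.5) gives
\[ D_f=\textstyle\sum_ia_i(s)b_i(s'),\qquad a_i,b_i\in x^{-N}O, \]
for some $N$.

We next show that $D_f$ splits over $O$.
Let $R'\supseteq R$ be a maximal subfield of $L$ whose elements are bounded over $R$.
It is real closed, and $a_i,b_i$ have standard parts $\bar a_i,\bar b_i\in R'$.
With $x$ fixed, consider the open set of pairs $(y,s)$ with $|s|<1$ that satisfy the inequalities of a set $S\ni z$ on which $u=f$,
at which no denominator of $f,a_i,b_i$ vanishes, and at which $|a_i-\bar a_i|,|b_i-\bar b_i|<x^N$.
This set is defined over $R'$ and contains our point.
Since $y-\bar y\ne0$ is infinitesimal over $R'$, its projection contains an interval of $R'$ with endpoint $\bar y$.

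As $\bar y$ is a power series in $x$, this interval contains a polynomial $\psi(x)$.
Choose $\hat s\in L$, transcendental over $\dR(x)$, such that $(\psi(x),\hat s)$ is in the set.
Let $\hat a_i,\hat b_i$ be the values of $a_i,b_i$ there.
Let $U=\dR[x]_{(x)}$, and let $O_L$ be the ring of bounded elements of $L$.
By \eqref{eq:two} and (B.5), applied to $u(x,\psi(x),s)$ at $(x,\hat s)$, we get
\[ \textstyle\sum_i\hat a_i\otimes\hat b_i\in O_L\otimes_UO_L\subseteq L\otimes_{\dR(x)}L . \]
Since $a_i-\hat a_i$ and $b_i-\hat b_i$ are in $x^NO_L$, the same holds for $\sum_ia_i\otimes b_i$.
The $U$-module $O_L/O$ is torsion-free, and hence so is $(O_L\otimes_UO_L)/(O\otimes_UO)$.
It follows that $\sum_ia_i\otimes b_i\in O\otimes_UO$, so $D_f$ splits over $O$.

Finally, $u(\bar z)$ is a rational function on $Z$ that is bounded at the origin.
It is therefore the restriction of some $b\in\Lambda'_0$.
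By (C.2), $(f-b)/w_1\in O$.
As a function of $w_2/w_1$ over $F$, this element has divided difference $D_f$, so by (B.5) it lies in $\Arf(V[w_2/w_1])$.
That ring is contained in $B_{w_1}$, because $\Lambda'_j\subseteq B_{x^j}\subseteq B_{w_1}$ for all $j$. Hence $f\in B$.
\end{proof}

\subsection{Completing the proofs}

To treat the behavior at infinity we need a sufficient condition for passing the test.

\begin{proposition}\label{prop:small}
Let $v$ be piecewise rational, with Lipschitz constant at most $Cr$ on the ball of radius $r$ around $\gamma(0)$, for all small $r$.
Then $v$ passes the test along $\gamma$.
\end{proposition}

\begin{proof}
Assume $\gamma(0)=0$, and reparametrize analytically so that a coordinate $x$ of lowest order is $\pm t^n$.
Put $w=v\circ\gamma$.
Let $\zeta$ be an $n$-th root of unity, of order $m$.
Let $\gamma^0$ consist of the terms of $\gamma$ whose exponents are divisible by $m$.
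Then $v\circ\gamma^0$ is a series in $t^m$, and the order of $w-v\circ\gamma^0$ is at least $n$ plus the order of $\gamma-\gamma^0$. Hence
\[ w(t)-w(\zeta t)=x\sum_ic_{i,\zeta}(t)\bigl(\gamma_i(t)-\gamma_i(\zeta t)\bigr),\qquad c_{i,\zeta}\in\dC[[t]]. \]
The ring $\dC[[t]]\otimes_{\dC[[x]]}\dC[[t]]$ embeds in $\prod_\zeta\dC[[t]]$, and by Lagrange interpolation its image contains $x\prod_\zeta\dC[[t]]$.
So $w\otimes1-1\otimes w$ lies in the ideal generated by the $\gamma_i\otimes1-1\otimes\gamma_i$.
Take real parts and apply (B.4) with $A=\dR[[x]][\gamma]\subseteq A(\gamma)$.
\end{proof}

\bigskip

\begin{proof}[Proof of Theorem~\ref{th:1}]
The inclusion $\calV_d\subseteq\calT_d$ was proved above.
Let $d\le3$ and $u\in\calT_d$.
By \eqref{eq:two} and Propositions~\ref{prop:three} and~\ref{prop:compact}, on each compact set $u$ agrees with a member of $\calV_d$.

By semialgebraicity, $u$ and its Lipschitz constants on balls grow polynomially.
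So for large $N$ the function $v(z)=|z|^{2N}u(z/|z|^2)$, with $v(0)=0$, satisfies the hypothesis of Proposition~\ref{prop:small} at the origin.
Near any other point it agrees with a member of $\calV_d$, by (A.2) and (A.3).
Thus $v\in\calT_d$, and $v$ agrees with a member of $\calV_d$ on the unit ball.

It follows that for $|z|\ge1$ the function $u$ is the value of a matrix with entries $P/|z|^{2k}$.
Write each entry as $P|z|^{2l}/|z|^{2k+2l}$ with $l$ large.
By (A.2) and (A.3), there is $w_\infty\in\calV_d$ that agrees with $u$ for $|z|\ge1$.
Let $w_0\in\calV_d$ agree with $u$ for $|z|\le2$, and put $\rho=C\max\{0,4-|z|^2\}$ with $C$ large. Then
\[ u=w_\infty+\max\bigl\{-\rho,\min\{\rho,w_0-w_\infty\}\bigr\}, \]
so $u\in\calV_d$.
\end{proof}

\bigskip

\begin{proof}[Proof of Corollaries~\ref{cor:1} and~\ref{cor:2}]
Use Tarski's algorithm to check that $u$ is continuous.
Then, for $m=1,2,\dots$, decide whether $u$ is the value of an $m\times m$ game with entries of degree at most $m$,
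and whether $u$ fails within $m$ rounds along a curve of degree at most $m$.
Both questions are first-order.
By Theorem~\ref{th:1}, exactly one of them eventually has a positive answer, and quantifier elimination provides an algebraic witness.

For Corollary~\ref{cor:2}, apply Proposition~\ref{prop:small} to the difference between $u$ and its affine approximation at $\gamma(0)$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Consider finite zero-sum Bayesian games with $d+1$ states of nature, in which neither player is informed of the state.
These are the games with affine payoffs on the simplex of priors.
With at most four states, a function on the simplex is the value of such a game if and only if it is continuous, piecewise rational,
and passes the test along every curve that runs in the simplex for small $t>0$.
Indeed, its composition with the nearest-point projection, which is piecewise affine, belongs to $\calT_d$.
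On the simplex every polynomial is the value of a game with affine payoffs, by (A.3) with $c=1$, so Theorem~\ref{th:1} and (A.2) apply.
With five or more states the criterion is false, as an affine change of coordinates in the proof of Theorem~\ref{th:2} shows.

The results can also be phrased without the test.
A continuous piecewise rational function of three parameters is a value function as soon as all its compositions with polynomial maps $\dR^2\to\dR^3$ are.
In contrast, the function in the proof of Theorem~\ref{th:2} is not a value function, although all its compositions with polynomial maps $\dR^3\to\dR^4$ are.
The reason is arithmetic.
Along a curve, orders of vanishing form a cyclic group, so one of $x$, $y$, $xy$ behaves like a square.
A single game has to work at all relative scales of $x$ and $y$, and cannot rely on this.

In Corollary~\ref{cor:2}, already for $d=2$, no H\"older exponent below one suffices for the gradient.
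Let $\chi$ be a $C^2$ piecewise polynomial function supported in $[\frac12,2]$, with a simple zero at $1$.
For $n\ge3$ let $u=x(y/x)^{n-1}\chi(y^n/x^{n+1})$ for $x,y>0$, and $u=0$ elsewhere.
At $x=r^n$, with $r$ small, the first derivatives of $u$ are at most $Cr^{n-2}$ and the second derivatives are at most $Cr^{-3}$.
So the gradient is locally H\"older with exponent $(n-2)/(n+1)$.
Yet $u$ fails the test along $(t^{2n}(1+t),\,t^{2n+2}(1+t))$.

The algorithm of Corollary~\ref{cor:1} comes with no bound on its running time.
For $d\ge4$, Theorem~\ref{th:2} shows that its search need not stop, and we do not know whether membership in $\calV_d$ is decidable.

\section*{References}
\begin{description}\itemsep0pt
\item Abhyankar, S. (1956). On the valuations centered in a local domain. \emph{Amer. J. Math.} 78, 321--348.
\item Arf, C. (1949). Une interpr\'etation alg\'ebrique de la suite des ordres de multiplicit\'e d'une branche alg\'ebrique. \emph{Proc. London Math. Soc.} 50, 256--287.
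\item Ashkenazi-Golan, G., Solan, E., and Zseleva, A. (2019). Characterizing the value functions of polynomial games. arXiv:1910.06798.
\item Bierstone, E., and Milman, P. (1990). Arc-analytic functions. \emph{Invent. Math.} 101, 411--424.
\item Bochnak, J., Coste, M., and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.
\item Cherlin, G., and Dickmann, M. (1983). Real closed rings II: model theory. \emph{Ann. Pure Appl. Logic} 25, 213--231.
\item Engler, A., and Prestel, A. (2005). \emph{Valued Fields}. Springer.
\item Fresnel, J., and van der Put, M. (2004). \emph{Rigid Analytic Geometry and Its Applications}. Birkh\"auser.
\item Isbell, J. (1969). Epimorphisms and dominions IV. \emph{J. London Math. Soc.} (2) 1, 265--273.
\item Koll\'ar, J. (2007). \emph{Lectures on Resolution of Singularities}. Princeton University Press.
\item Koll\'ar, J., Kucharz, W., and Kurdyka, K. (2018). Curve-rational functions. \emph{Math. Ann.} 370, 39--69.
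\item Lai, Z., Lim, L.-H., and Ren, J. (2026). Pierce--Birkhoff conjecture is false. arXiv:2609.10420.
\item Lipman, J. (1971). Stable ideals and Arf rings. \emph{Amer. J. Math.} 93, 649--685.
\item Madden, J. (1989). Pierce--Birkhoff rings. \emph{Arch. Math.} 53, 565--570.
\item Mah\'e, L. (1984). On the Pierce--Birkhoff conjecture. \emph{Rocky Mountain J. Math.} 14, 983--985.
\item Parusi\'nski, A., and Rond, G. (2012). The Abhyankar--Jung theorem. \emph{J. Algebra} 365, 29--41.
\item Robinson, A. (1956). \emph{Complete Theories}. North-Holland.
\item Shapley, L., and Snow, R. (1950). Basic solutions of discrete games. In \emph{Contributions to the Theory of Games I}, 27--35. Princeton University Press.
\end{description}

\end{document}
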